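\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{times,amsmath,amssymb,mathtools}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{\LARGE \bf Mean Field Control with Environment States\\ at the Time Scale of Credit Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a team of $N$ agents, one member has an effect of order $1/N$ on a shared environment. Mean field control discards this effect, yet it is all that an agent can use to find out what its own actions do. We determine exactly what can be learned from it. Each agent has a hidden type, and a common environment state is driven by the empirical distribution of types, states and actions. The usual mean field model remains valid for horizons $o(N^2)$. At horizon $\tau N^2$, we prove that the optimal value converges to that of a new mean field control problem, in which the common environment splits into private Gaussian channels, one per agent. The strength of each channel is a covariance under the agent's own state-action distribution. The limit is an upper bound for all centralized adaptive policies, and it is attained without communication by agents that record only a policy gradient statistic. As a consequence, we obtain the exact asymptotic performance of the best independent learners. In particular, they cannot beat uniformly random play in $o(N^2)$ steps.
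\end{abstract}

\section{INTRODUCTION}
Cooperative multi-agent reinforcement learning becomes harder with every added agent for two reasons. The joint state space grows, and the feedback shared by the team says less and less about any single member. Mean field control (MFC) addresses the first difficulty. The second is known as the credit assignment problem.

Cui, Tahir, Sinzger and Koeppl \cite{cui} formulated MFC for agents that jointly drive a finite environment state, and proved asymptotic optimality at a fixed discount factor. In their experiments, independent learners broke down as $N$ increased, which they attributed to credit assignment. They left partial observability open. Later work gave rates with global states or common noise \cite{mondal,motte}, and treated major agents \cite{m3fc}, average costs \cite{bk1}, partially observed agents \cite{decpo} and a hidden common state \cite{bk2}. These results either fix the effective horizon as $N\to\infty$ or assume that agent states are observed. In their limits, the environment tells an agent nothing about itself, so credit assignment does not appear.

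Credit assignment has been analyzed through signal-to-noise ratios \cite{wolpert}, gradient variances \cite{kuba} and the information in team rewards \cite{radke}. Bagnell and Ng \cite{bagnell} proved a sample size bound, roughly linear in $N$, for learning from a global reward. For linear bandits in dimension $N$, the time scale $N^2$ is implicit in the regret bounds of \cite{dani,rt}. These are statements about orders of magnitude. Exact limits are available for bandits with a fixed number of arms \cite{kuang,adu} and, recently, for high-dimensional Gaussian bandits \cite{singhvi}. The splitting of one shared channel into scalar Gaussian channels is familiar from randomly spread multiple access \cite{guo}, where the design is not adaptive. We know of no exact limit for a team that learns while controlling an environment.

In this work we identify this limit. The main difficulty is the upper bound. A central controller faces a posterior on exponentially many type configurations, and it may correlate the exploration of the agents in any adaptive way. The standard remedy is to tell each agent the types of all others, but this gives the wrong answer, because it lets an agent learn without varying its action. We instead hide the types of a large random sample of agents. Their information matrix splits into a block diagonal part and a part of nearly finite rank, and the latter carries no information per agent. The splitting is a time-dependent form of the Dovbysh--Sudakov representation \cite{panchenko}. We combine it with a Gaussian mixture bound from online learning \cite{kakade} and the martingale approach to mean field limits \cite{lacker}.

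Our contributions are as follows. (i) We formulate a mean field control problem with private, controlled observation channels, and prove that it is the limit of the $N$-agent problem at horizons of order $N^2$, for both centralized and decentralized policies. No convexity or linearity is assumed. (ii) We show that the mean field model of \cite{cui} with hidden types governs shorter horizons and, if types are identifiable, that the model with observed types governs longer ones. (iii) We deduce the optimal performance of independent learners, and compute its long-time asymptotics in an example.

\section{LEARNING SCENARIO}
In the scheduling problem of \cite{cui}, $N$ schedulers route packets to a few finite queues. All schedulers see the buffer fillings, and each sees the random set of queues that it can currently reach. The team wants to avoid packet drops.

Suppose that every scheduler runs its own copy of a learning algorithm with its own random initialization. Such an algorithm attaches no meaning to the numbering of its actions. Nothing would change in law if the outputs of scheduler $i$ were wired to the queues through a secret, uniformly random permutation $\theta^i$. To act well, the scheduler must in effect discover $\theta^i$. Its only evidence is the motion of the queues, to which it contributes a fraction $1/N$ of the traffic.

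Independent learning is therefore a special case of control with hidden agent types. Other types could be an unknown fault or an unknown share of the traffic. We treat general types first and return to independent learners in Section~\ref{sec:threshold}.

\section{MEAN FIELD CONTROL}
\textbf{Notation.} \textit{We write $\mathcal P(\cdot)$ for the set of probability measures, $|\cdot|$ for the Euclidean or Frobenius norm, and $\one_\theta$ for a unit vector. For matrices, $\preceq$ is the positive semidefinite order and $S^+$ is the pseudoinverse. The bracket of a vector martingale is its matrix of quadratic covariations. Constants $C$ depend only on the model and, in Section~\ref{sec:opt}, on $\tau$.}

\subsection{Finite Agent Model}
Let $\mathcal X^0$, $\mathcal X$, $\mathcal U$ and $\Theta$ be finite sets of environment states, agent states, actions and types. Put $\mathcal A=\mathcal X\times\mathcal U$ and $\Delta=\mathcal P(\Theta\times\mathcal A)$. A pair $e=(s,G)$ in $\mathcal E=\mathcal X^0\times\Delta$ is called a \emph{mode}. Fix $p_0\in\mathcal P(\Theta)$ and $\mu_0\in\mathcal P(\mathcal X)$ with full support.

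The types $\theta^1,\dots,\theta^N$ are i.i.d.\ with law $p_0$ and independent of the initial environment state $s_0$. They are constant in time, and nobody observes them. At step $n$, agent $i$ receives a fresh independent state $x^i_n\sim\mu_0$ and takes an action $u^i_n$. With $a^i_n=(x^i_n,u^i_n)$, the system evolves by
\begin{gather*}
G_n=\frac1N\sum_{i=1}^N\delta_{(\theta^i,a^i_n)},\qquad e_n=(s_n,G_n),\\
s_{n+1}\sim P^0(\cdot\mid e_n).
\end{gather*}
The objective is
\begin{equation}
J^N_T=\frac1T\,\E\sum_{n<T}r(e_n).
\end{equation}
The value $r(e_n)$ is not observed. A noisy team reward that the agents do observe is modeled as a component of $s_{n+1}$. For a single type, the dynamics are those of \cite{cui}.

A \emph{centralized} policy chooses all actions at step $n$, possibly at random, from all environment and agent states up to step $n$ and all past actions. In a \emph{decentralized} policy, agent $i$ uses only the environment states, its own states and actions, and private randomness. Let $V^N_{\rm c}(T)$ be the supremum of $J^N_T$ over centralized policies. Let $V^N_{\rm d}(T)$ be the supremum over decentralized policies in which all agents use the same rule. Clearly $V^N_{\rm d}\le V^N_{\rm c}$.

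\begin{assumption}\label{ass}
The reward $r$ is Lipschitz in $G$. The kernel $P^0$ is twice continuously differentiable in $G$ on $\Delta$, and $P^0(y\mid e)\ge\kappa>0$ for all $y$ and $e$.
\end{assumption}

This assumption is in force throughout.

\textbf{Remark.} \textit{For horizons polynomial in $N$, it suffices that the assumption holds near those $G$ whose $(\theta,x)$-marginal is $p_0\otimes\mu_0$. Other values have probability exponentially small in $N$, so the kernel may be modified there. This covers the scheduling problem whenever each queue is the only option of a positive fraction of schedulers.}

\subsection{Mean Field Model}
We identify a decision rule with the state-action law that it induces. The set of decision rules is thus
\[
\mathcal H=\{h\in\mathcal P(\mathcal A):\text{the $\mathcal X$-marginal of $h$ is }\mu_0\}.
\]
For a mode $e=(s,G)$, define the vector $\psi(e,y,a)\in\R^\Theta$ and the matrix $c(e,a)\in\R^{\mathcal X^0\times\Theta}$ by
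\begin{align*}
\psi_\theta(e,y,a)&=\frac{d}{d\epsilon}\Big|_{0}\log P^0\big(y\mid s,(1-\epsilon)G+\epsilon\delta_{(\theta,a)}\big),\\
c_{y\theta}(e,a)&=\sqrt{P^0(y\mid e)}\;\psi_\theta(e,y,a).
\end{align*}
Both are bounded and Lipschitz in $G$, and $\sum_yP^0(y\mid e)\psi(e,y,a)=0$. The \emph{information rate} of $h\in\mathcal H$ is the covariance matrix
\begin{equation}\label{eq:Sigma}
\Sigma(e,h)=\sum_a h(a)\,(c(e,a)-\bar c)^\top(c(e,a)-\bar c),
\end{equation}
where $\bar c=\sum_ah(a)c(e,a)$.

In the limit, time is $t=n/N^2\in[0,\tau]$, and the environment is in equilibrium at every instant. A \emph{flow} is a measurable family $\nu_t\in\mathcal P(\mathcal E)$ such that, for almost every $t$,
\begin{equation}\label{eq:balance}
\nu_t(\{y\}\times\Delta)=\int P^0(y\mid e)\,\nu_t(de),\quad y\in\mathcal X^0.
\end{equation}
We write $\nu=dt\,\nu_t(de)$ and $J(\nu)=\tau^{-1}\int r\,d\nu$.

A representative agent uses the decision rule $h_t(e)$ in mode $e$. It learns about its type $\theta$ from the private signal
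\begin{equation}\label{eq:signal}
\begin{gathered}
dY_t=\Sigma_t^{1/2}\one_\theta\,dt+dW_t,\\
\Sigma_t=\int\Sigma(e,h_t(e))\,\nu_t(de),
\end{gathered}
\end{equation}
where $W$ is a Brownian motion in $\R^\Theta$. As usual in partially observed control \cite{fleming}, we make this precise with a reference measure.

\begin{definition}[Admissible flow]\label{def:adm}
A flow $\nu$ is admissible if there is a filtered probability space $(\Omega,(\mathcal F_t),\QQ)$ with a Brownian motion $Y$ in $\R^\Theta$ and an $\mathcal H$-valued process $h_t(e)$, jointly predictable in $(t,\omega)$ and Borel in $e$, with the following property. If
\[
L(\theta)=\exp\Big(\int_0^\tau\Sigma_t^{1/2}\one_\theta\cdot dY_t-\frac12\int_0^\tau\Sigma_t(\theta,\theta)\,dt\Big),
\]
then for $\nu$-almost every $(t,e)$, with $e=(s,G)$,
\begin{equation}\label{eq:consistent}
G(\theta,a)=p_0(\theta)\,\E_\QQ\big[L(\theta)\,h_t(e)(a)\big].
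\end{equation}
The mean field value $V(\tau)$ is the supremum of $J(\nu)$ over admissible flows.
\end{definition}

Under $L(\theta)\QQ$, the process $Y$ satisfies \eqref{eq:signal}. Condition \eqref{eq:consistent} says that $G$ is the law of the representative agent's type, state and action. Let $p_t$ be the agent's posterior and $\bar W$ its innovation process. The standard filtering equation is
\[
dp_t=(\diag p_t-p_tp_t^\top)\,\Sigma_t^{1/2}\,d\bar W_t,
\]
and \eqref{eq:consistent} reads $G=\E[p_t\otimes h_t(e)]$. This is a McKean--Vlasov control problem for beliefs. All of its noise is private, although the only source of information about types in the finite system is the common environment.

\section{APPROXIMATE OPTIMALITY}\label{sec:opt}
Fix $\tau>0$ and let $T=\lfloor\tau N^2\rfloor$. We show first that no centralized policy exceeds $V(\tau)$ in the limit, and then that decentralized policies reach it.

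\subsection{Centralized Upper Bound}
Take any sequence of centralized policies. Relabeling the agents by an independent uniform permutation does not change $J^N_T$. We may therefore assume that the agents are exchangeable, jointly with the environment path. Define the occupation measure
\[
\Xi^N=\frac1{N^2}\sum_{n<T}\delta_{(n/N^2,\,e_n,\,a^1_n,\,a^2_n,\dots)}
\]
on the compact space $[0,\tau]\times\mathcal E\times\mathcal A^{\mathbb N}$, where $\theta^j$ and $a^j_n$ are given fixed values for $j>N$. Pass to a subsequence along which $J^N_T$ tends to its limit superior and $((\theta^j)_j,\Xi^N)$ converges in law to some $((\theta^j)_j,\Xi)$. The limit law $\PP$ is exchangeable. Let $\Xi^j$ be the marginal of $\Xi$ on $(t,e,a^j)$, and let $\nu$ be its marginal on $(t,e)$.

\begin{lemma}\label{lem:occ}
Almost surely, $\nu$ is a flow and each $\Xi^j$ has $(t,e,x)$-marginal $\nu\otimes\mu_0$. Moreover, $\lim J^N_T=\E J(\nu)$, and for every $K$,
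\begin{equation}\label{eq:sample}
\E\int\Big|G-\frac1K\sum_{j\le K}\delta_{(\theta^j,a^j)}\Big|^2d\Xi\le\frac\tau K.
\end{equation}
\end{lemma}
\begin{proof}
The time marginal of $\Xi$ is Lebesgue measure. For smooth $f$, the martingale sum
\[
N^{-2}\sum_{n<T}f(n/N^2)\big(\one\{s_{n+1}=y\}-P^0(y\mid e_n)\big)
\]
has variance $O(N^{-2})$, which gives \eqref{eq:balance}. The objective converges because $r$ is continuous. By exchangeability, the first $K$ agents are a sample without replacement from $G_n$, which gives \eqref{eq:sample}.

The claim about $\mu_0$ needs an argument, since the mode may depend on the current agent states. Fix $x$, and let $X$ be the $N\times T$ matrix with entries $\one\{x^j_n=x\}-\mu_0(x)$. These are independent, centered and bounded by one. Hence the operator norm satisfies
\[
\E\|X\|^4\le\E\tr(XX^\top)^2\le NT^2+N^2T=O(N^5).
\]
For a continuous $f(t,e)$ bounded by one, put $f_n=f(n/N^2,e_n)$. By exchangeability,
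\[
\E\Big|N^{-2}\sum_nX_{jn}f_n\Big|^2\le N^{-5}\,T\,\E\|X\|^2=O(N^{-1/2}).
\]
Letting $N\to\infty$ proves the claim.
\end{proof}

For given $K$, the information matrix $\Gamma_t$ of the first $K$ agents consists of the blocks
\[
\Gamma^{jk}_t=\int_{[0,t]}c(e,a^j)^\top c(e,a^k)\,d\Xi,\qquad j,k\le K,
\]
where the subscript restricts the time coordinate. The next lemma separates it into a private part and a common part.

\begin{lemma}\label{lem:gram}
There are $\Theta\times\Theta$ matrices $B^j_t$, independent of $K$ and measurable with respect to the restriction of $\Xi$ to $[0,t]$, with the following properties. Put $B_t=\diag(B^1_t,\dots,B^K_t)$ and $D_t=\Gamma_t-B_t$.
\begin{enumerate}
\item[(i)] Almost surely, $B_t$ and $D_t$ start at zero and are nondecreasing for $\preceq$.
\item[(ii)] Almost surely, for all $t'<t$, all $z\in\R^\Theta$ and all continuous $\varphi\colon[0,\tau]\times\mathcal E\to\R^{\mathcal X^0}$,
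\[
z^\top(B^j_t-B^j_{t'})z\le\int_{[t',t]}|c(e,a)z-\varphi|^2\,d\Xi^j.
\]
\item[(iii)] For each $\lambda>0$, $\E\log\det(I+\lambda D_\tau)=o(K)$ as $K\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in $L^2(\Xi;\R^{\mathcal X^0})$. Let $v^j_\theta$ be column $\theta$ of $c(e,a^j)$. For nonempty $I\subset\mathbb N$, let $H_I$ be the closed span of the functions
\[
\varphi(t,e)\one\{a^k=a\},\qquad k\in I,\ a\in\mathcal A,\ \varphi\text{ continuous},
\]
and let $\Pi_I$ be the projection onto it. The space $H_I$ contains every $\varphi$. It is invariant under multiplication by indicators of time intervals, so $\Pi_I$ commutes with these multiplications. It suffices to take $\varphi$ from a fixed dense sequence $(\varphi_l)$. Norms of projections are thus monotone limits of finite-dimensional ones, and are measurable in $\Xi$.

By exchangeability, $\E\|\Pi_Iv^j_\theta\|^2$ has the same value for all $j$ and all infinite $I$ with $j\notin I$. For $m>j$ we have $H_{\{m,m+1,\dots\}}\subset H_{\mathbb N\setminus\{j\}}$. The projections of $v^j_\theta$ onto these two spaces therefore agree almost surely. It follows that
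\[
w^j_\theta\coloneqq\Pi_{\mathbb N\setminus\{j\}}v^j_\theta
\]
belongs to $H_{\mathbb N\setminus\{k\}}$ for every $k$. Put $b^j_\theta=v^j_\theta-w^j_\theta$. This vector is orthogonal to $H_{\mathbb N\setminus\{j\}}$. On every time interval, it is thus orthogonal to all $w^k_{\theta'}$, and to all $b^k_{\theta'}$ with $k\ne j$.

Let $B^j_t$ be the Gram matrix of $(b^j_\theta)_\theta$ on $[0,t]$. Then $D_t$ is the Gram matrix of $(w^j_\theta)_{j\le K,\theta}$ on $[0,t]$, which proves (i). Moreover,
\[
z^\top(B^j_t-B^j_{t'})z=\inf_{f\in H_{\mathbb N\setminus\{j\}}}\int_{[t',t]}|c(e,a^j)z-f|^2d\Xi.
\]
This proves (ii) and, with $t'=0$, the stated measurability.

For (iii), let $\Pi^m$ project onto the span of the functions $\varphi_l\one\{a^k=a\}$ with $l,k\le m$ and $a\in\mathcal A$. For $j>m$ we have $\Pi^mw^j_\theta=\Pi^mv^j_\theta$, so
\begin{align*}
\epsilon_m&\coloneqq\sum_\theta\E\|w^j_\theta-\Pi^mw^j_\theta\|^2\\
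&=\sum_\theta\big(\E\|w^j_\theta\|^2-\E\|\Pi^mv^j_\theta\|^2\big)
\end{align*}
does not depend on $j$. Relabel $j$ as $1$ and $1,\dots,m$ as $2,\dots,m+1$. Monotone convergence then gives $\epsilon_m\to0$.

Splitting each $w^j_\theta$ by $\Pi^m$ gives $D_\tau=D'+D''$ with both terms positive semidefinite. The matrix $D'$ has rank at most $m^2|\mathcal A|$ and trace at most $CK$, while $\E\tr D''\le Cm+K\epsilon_m$. By concavity of $\log\det$,
\begin{align*}
\E\log\det(I+\lambda D_\tau)&\le m^2|\mathcal A|\log(1+C\lambda K)\\
&\quad+\lambda(Cm+K\epsilon_m).
\end{align*}
Divide by $K$, let $K\to\infty$, and then let $m\to\infty$.
\end{proof}

We next use the fact that the policy does not observe the types. Write $z=(\one_{\theta^1},\dots,\one_{\theta^K})$, so that $|z|^2=K$.

\begin{lemma}\label{lem:lan}
For each $K$, there is a law $\QQ$ for $\theta^1,\dots,\theta^K$, $\Xi$ and a continuous process $Z$ in $\R^{K|\Theta|}$ such that:
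\begin{enumerate}
\item[(i)] The types are i.i.d.\ with law $p_0$ and independent of $(Z,\Xi)$.
\item[(ii)] $Z$ is a martingale from zero with bracket $\Gamma$, in the filtration generated by $Z$ and the restrictions of $\Xi$ to $[0,t]$.
\item[(iii)] The measure $\exp(z\cdot Z_\tau-\frac12z^\top\Gamma_\tau z)\,\QQ$ is a probability under which $(\theta^1,\dots,\theta^K,\Xi)$ has the same law as under $\PP$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G^-_n$ be the empirical distribution of agents $K+1,\dots,N$, and put $e^-_n=(s_n,G^-_n)$. Let $\QQ^N$ be the law of the system with the same policy, but with $s_{n+1}\sim P^0(\cdot\mid e^-_n)$. For $j\le K$, define
\[
Z^{N,j}_t=\frac1N\sum_{n<\lfloor tN^2\rfloor}\psi(e^-_n,s_{n+1},a^j_n).
\]
Define $\Xi^{N,-}$ like $\Xi^N$, with $e^-_n$ in place of $e_n$. The two measures have the same limits, since $|G_n-G^-_n|\le2K/N$.

Under $\QQ^N$, the first $K$ types are independent of $(Z^N,\Xi^{N,-})$. The process $Z^N$ is a martingale with steps $O(1/N)$. Up to rounding of time, its predictable bracket is $\Gamma$ computed from $\Xi^{N,-}$. It is therefore tight with continuous limits and has bounded moments of all orders. Any limit along a further subsequence satisfies (i) and (ii).

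The density of the true law with respect to $\QQ^N$ is $\prod_{n<T}(1+\chi_n)$, where
\[
\chi_n=\frac{P^0(s_{n+1}\mid e_n)}{P^0(s_{n+1}\mid e^-_n)}-1.
\]
Since $G_n=G^-_n+N^{-1}\sum_{j\le K}(\delta_{(\theta^j,a^j_n)}-G^-_n)$, Taylor's formula gives
\[
\chi_n=\frac1N\sum_{j\le K}\psi_{\theta^j}(e^-_n,s_{n+1},a^j_n)+R_n,\quad |R_n|\le\frac{CK^2}{N^2}.
\]
Both $\chi_n$ and the sum are martingale differences under $\QQ^N$. Hence so is $R_n$, and $\sum_nR_n\to0$ in $L^2$. Also $\sum_n|\chi_n|^3\to0$, and $\sum_n\chi_n^2$ differs from its compensator by a term of variance $O(N^{-2})$. The log-density therefore converges jointly to $z\cdot Z_\tau-\frac12z^\top\Gamma_\tau z$. The second moment of the density is at most $(1+CK^2/N^2)^T$, which is bounded. Uniform integrability gives (iii).
\end{proof}

We denote the measure in (iii) by $\PP$ again. The next lemma shows that, on average over the sample, the posterior is that of separate Gaussian channels.

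\begin{lemma}\label{lem:decouple}
On an extension of the space of Lemma~\ref{lem:lan}, there are continuous processes $\zeta^1,\dots,\zeta^K$ in $\R^\Theta$, starting at zero, such that under $\PP$:
\begin{enumerate}
\item[(i)] The processes $M^j=\zeta^j-B^j\one_{\theta^j}$ are mutually orthogonal martingales with brackets $B^j$, in a filtration to which the types, $\zeta$ and $\Xi$ are adapted.
\item[(ii)] Define $q^j\in\mathcal P(\Theta)$ by
\begin{equation}\label{eq:post}
q^j(\theta)\propto p_0(\theta)\exp\big(\zeta^j_\tau(\theta)-\tfrac12B^j_\tau(\theta,\theta)\big).
\end{equation}
Uniformly over measurable functions $f^j$ of $(\zeta,\Xi)$ bounded by one,
\[
S\coloneqq\frac1K\sum_{j\le K}f^j\big(\one\{\theta^j=\theta\}-q^j(\theta)\big)
\]
tends to zero in $L^2$ as $K\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The measures $\PP$ and $\QQ$ are equivalent. By Lemma~\ref{lem:gram}, $B$ and $\Gamma$ have bounded predictable derivatives with $0\preceq\dot B\preceq\dot\Gamma$. Add an independent Brownian motion $W$ and put
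\[
\zeta=\int\dot B\dot\Gamma^+dZ+\int(\dot B-\dot B\dot\Gamma^+\dot B)^{1/2}dW.
\]
Under $\QQ$, the martingales $\zeta$ and $Z'=Z-\zeta$ are orthogonal, with brackets $B$ and $D$. Since $B$ is block diagonal, Girsanov's theorem gives (i).

The density of $\PP$ now factorizes as
\[
\frac{d\PP}{d\QQ}=\rho(z)\prod_{j\le K}\exp\big(\zeta^j_\tau(\theta^j)-\tfrac12B^j_\tau(\theta^j,\theta^j)\big),
\]
where $\rho(v)=\exp(v\cdot Z'_\tau-\frac12v^\top D_\tau v)$. Let $\bar\rho$ be the average of $\rho(v)$ over $v\sim\mathcal N(0,\lambda I)$, and define $\PP'$ by replacing $\rho(z)$ with $\bar\rho$. This is a probability measure, because for each fixed $v$ the density is a stochastic exponential with bounded bracket. Gaussian integration gives
\[
\bar\rho=\det(I+\lambda D_\tau)^{-1/2}\max_v\rho(v)e^{-|v|^2/(2\lambda)}.
\]
Bounding the maximum from below by its value at $v=z$, we obtain
\[
\KL(\PP\,\|\,\PP')\le\frac K{2\lambda}+\frac12\E\log\det(I+\lambda D_\tau).
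\]

The factor $\bar\rho$ does not involve the types. Under $\PP'$ and given $(Z,W,\Xi)$, the types are therefore independent with laws $q^j$. Hoeffding's inequality gives $\PP'(|S|>\epsilon)\le2e^{-2K\epsilon^2}$, and hence $\E'e^{KS^2}\le3$. By the Donsker--Varadhan inequality,
\begin{equation}\label{eq:DV}
K\,\E S^2\le\KL(\PP\,\|\,\PP')+\log3.
\end{equation}
Lemma~\ref{lem:gram}(iii) now yields $\limsup_K\E S^2\le1/(2\lambda)$, uniformly in the $f^j$, and $\lambda$ is arbitrary.
\end{proof}

\begin{theorem}\label{thm:upper}
We have $\limsup_{N}V^N_{\rm c}(\lfloor\tau N^2\rfloor)\le V(\tau)$.
\end{theorem}
\begin{proof}
Apply the preceding construction to policies within $o(1)$ of optimal. By Lemma~\ref{lem:occ}, it suffices to show that $J(\nu)\le V(\tau)$ almost surely. Consider the random measures
\[
\Lambda_K=\frac1K\sum_{j\le K}\delta_{(\theta^j,\zeta^j,B^j,\Xi^j)},
\]
with the uniform topology on paths and the weak topology on measures. The $B^j$ are uniformly Lipschitz. By Lemma~\ref{lem:decouple}(i), the laws of the $\zeta^j$ are tight and have uniformly bounded moments. Hence $(\Lambda_K,\nu)$ converges in law along a subsequence to some $(\Lambda,\nu)$. The law of $\nu$ is the same throughout.

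Denote the coordinates by $(\vartheta,\zeta,B,\xi)$. Almost surely, $\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] The measure $\xi$ has $(t,e,x)$-marginal $\nu\otimes\mu_0$. The process $B$ is nondecreasing from zero and satisfies Lemma~\ref{lem:gram}(ii) with $\xi$ in place of $\Xi^j$.
\item[(b)] The process $M=\zeta-B\one_\vartheta$ is a martingale from zero with bracket $B$, in the canonical filtration with $\vartheta$ known at time zero.
\item[(c)] Given $(\zeta,B,\xi)$, the law of $\vartheta$ is \eqref{eq:post}.
\item[(d)] $\E_\Lambda[\one\{\vartheta=\theta\}\,\xi(dt,de,\{a\})]=G(\theta,a)\,\nu(dt,de)$.
\end{enumerate}
Indeed, (a) consists of closed conditions. For (b), let $f$ be a bounded continuous function of the coordinates up to time $t'<t$. By orthogonality, the $\Lambda_K$-integral of $f\,(M_t-M_{t'})$ has mean square $O(1/K)$. The same holds with $MM^\top-B$ in place of $M$, and the moment bounds allow passage to the limit. Property (c) follows from Lemma~\ref{lem:decouple}(ii) with $f^j=f(\zeta^j,B^j,\Xi^j)$ for bounded continuous $f$. Property (d) follows from \eqref{eq:sample}. In each case countably many test functions suffice.

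Fix a pair $(\Lambda,\nu)$ with these properties. Put
\[
L^0(\theta)=\exp\big(\zeta_\tau(\theta)-\tfrac12B_\tau(\theta,\theta)\big),\qquad \QQ=L^0(\vartheta)^{-1}\Lambda.
\]
By (b) and Girsanov's theorem, $\QQ$ is a probability under which $\zeta$ is a martingale with bracket $B$. By (c), under $\QQ$ the type has law $p_0$ and is independent of $(\zeta,B,\xi)$.

From now on we use the filtration of $(\zeta,B,\xi)$. The measure $\xi$ is adapted and has no atoms in time. It thus disintegrates as $\nu(dt,de)\,h_t(e)(da)$ with $h$ predictable, and $h$ is $\mathcal H$-valued by (a). Define $\Sigma_t$ by \eqref{eq:signal}. Continuous functions are dense in $L^2(\nu)$, so minimizing over $\varphi$ in (a) gives $\dot B_t\preceq\Sigma_t$ for almost every $t$.

It remains to supply the unused information. Add independent Brownian motions $W$ and $W'$, and set
\begin{align*}
\zeta'&=\int(\Sigma_t-\dot B_t)^{1/2}dW,\\
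Y&=\int(\Sigma_t^{1/2})^+d(\zeta+\zeta')+\int(I-\Sigma_t^+\Sigma_t)\,dW'.
\end{align*}
Then $Y$ is a Brownian motion and $\int\Sigma_t^{1/2}dY=\zeta+\zeta'$. So $L(\theta)$ is the product of $L^0(\theta)$ and the stochastic exponential of $\zeta'(\theta)$. The latter has conditional mean one given $(\zeta,B,\xi)$. Property (d) is therefore \eqref{eq:consistent}, and $\nu$ is admissible.
\end{proof}

\subsection{Decentralized Lower Bound}
We reduce an admissible flow to a finite object that the agents can execute. A \emph{plan} consists of:
\begin{itemize}
\item $m$ time blocks $k=0,\dots,m-1$ of length $\delta=\tau/m$;
\item finitely many labels $\ell$, each attached to an environment state $s(\ell)$, and weights $\omega_k(\ell)\ge0$ that sum to one over the labels of each state;
\item a finite menu of families $h=(h(\ell))_\ell$ of decision rules;
\item kernels that draw $h_k$ from the menu given the record $(h_0,Y_0,\dots,h_{k-1},Y_{k-1})$ and are continuous in the signals $Y_j\in\R^\Theta$.
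\end{itemize}
The evolution of a plan is defined recursively, starting from a type $\vartheta\sim p_0$. Given the law of $(\vartheta,h_k)$, put
\[
\tilde G_{k\ell}(\theta,a)=\E[\one\{\vartheta=\theta\}h_k(\ell)(a)],\quad \tilde e_{k\ell}=(s(\ell),\tilde G_{k\ell}).
\]
Let $\tilde\varrho_k$ be the stationary law of the kernel
\begin{equation}\label{eq:kernel}
s\mapsto\sum_{\ell:s(\ell)=s}\omega_k(\ell)P^0(\cdot\mid\tilde e_{k\ell}).
\end{equation}
Put $\tilde\nu_k(\ell)=\tilde\varrho_k(s(\ell))\,\omega_k(\ell)$ and
\begin{align}
\tilde\Sigma_k(h)&=\sum_\ell\tilde\nu_k(\ell)\,\Sigma(\tilde e_{k\ell},h(\ell)),\nonumber\\
Y_k&\sim\mathcal N\big(\delta\,\tilde\Sigma_k(h_k)^{1/2}\one_\vartheta,\ \delta I\big).\label{eq:plansignal}
\end{align}
The value of the plan is $m^{-1}\sum_{k,\ell}\tilde\nu_k(\ell)r(\tilde e_{k\ell})$.

\begin{lemma}\label{lem:plan}
For every admissible flow $\nu$ and every $\epsilon>0$, some plan has value at least $J(\nu)-C\epsilon$.
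\end{lemma}
\begin{proof}
Take $\QQ$, $Y$ and $h$ from Definition~\ref{def:adm}. Partition $\mathcal E$ into finitely many cells $\mathcal E_\ell$ of diameter at most $\epsilon$, each with a single environment state, and choose points $e_\ell=(s(\ell),G_\ell)$ in them. Let $\nu_k(\ell)$ be the average of $\nu_t(\mathcal E_\ell)$ over block $k$. Its environment marginal $\varrho_k$ is at least $\kappa$ by \eqref{eq:balance}. Put
\[
\omega_k(\ell)=\frac{\nu_k(\ell)}{\varrho_k(s(\ell))},\qquad \hat\Sigma_k(h)=\sum_\ell\nu_k(\ell)\Sigma(e_\ell,h(\ell)).
\]

Refine blocks and cells along nested partitions with mesh tending to zero. Since $h$ is predictable, it is the limit in $L^2(\nu\otimes\QQ)$ of step processes $h_k(\ell)$, where $h_k$ is $\mathcal F_{k\delta}$-measurable and takes finitely many values. The matrix $\hat\Sigma_k(h_k)$ differs from the block average of $\Sigma_t$ by $o(1)$ in $L^1(dt\otimes\QQ)$, and so converges to $\Sigma_t$ in that space. By boundedness, the square roots converge in $L^2$. The corresponding densities $\hat L(\theta)$ thus converge to $L(\theta)$ in probability, and in $L^1$ because all have mean one. Put
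\[
\hat G_{k\ell}(\theta,a)=p_0(\theta)\E_\QQ[\hat L(\theta)h_k(\ell)(a)].
\]
By \eqref{eq:consistent}, for fine enough partitions,
\begin{equation}\label{eq:nominal}
\sum_{k,\ell}\delta\,\nu_k(\ell)\,|\hat G_{k\ell}-G_\ell|^2<\epsilon^2.
\end{equation}

Let $Y_k$ be the increment of $Y$ over block $k$. As kernels, take the conditional laws under $\QQ$ of $h_k$ given the record. Since $Y_k$ is independent of $\mathcal F_{k\delta}$ under $\QQ$, the record under $\hat L(\theta)\QQ$ is generated by these kernels and by \eqref{eq:plansignal} with $\hat\Sigma_k$ in place of $\tilde\Sigma_k$. We call this the nominal evolution. Continuous kernels are dense in $L^1$ of a Gaussian measure, so we can make the kernels continuous while keeping \eqref{eq:nominal}. This defines a plan.

We now compare its true and nominal evolutions, with constants that do not depend on the partitions. Put
\[
d_k^2=\sum_\ell\nu_k(\ell)|\tilde G_{k\ell}-G_\ell|^2.
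\]
By \eqref{eq:balance}, the kernel \eqref{eq:kernel} moves $\varrho_k$ by at most $C(\epsilon+d_k)$. It contracts total variation by the factor $1-\kappa$, so
\begin{equation}\label{eq:stat}
|\tilde\varrho_k-\varrho_k|\le C(\epsilon+d_k).
\end{equation}
We can write $\hat\Sigma_k(h)=\hat X^\top\hat X$, where $\hat X$ stacks the blocks
\[
\sqrt{\nu_k(\ell)h(\ell)(a)}\,\Big(c(e_\ell,a)-\sum_{a'}h(\ell)(a')c(e_\ell,a')\Big)
\]
over $\ell$ and $a$. In the same way, $\tilde\Sigma_k(h)=\tilde X^\top\tilde X$. Since $c$ is Lipschitz and $\varrho_k,\tilde\varrho_k\ge\kappa$, we have $|\tilde X-\hat X|\le C(\epsilon+d_k)$. The Araki--Yamagami inequality \cite{araki} states that
\[
\big|(\tilde X^\top\tilde X)^{1/2}-(\hat X^\top\hat X)^{1/2}\big|\le\sqrt2\,|\tilde X-\hat X|.
\]
Given the type and the record including $h_k$, the two laws of $Y_k$ therefore have relative entropy at most $C\delta(\epsilon^2+d_k^2)$. The chain rule and Pinsker's inequality give
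\[
|\tilde G_{k\ell}-\hat G_{k\ell}|^2\le C\sum_{j<k}\delta(\epsilon^2+d_j^2).
\]
With \eqref{eq:nominal} and Gronwall's lemma, this yields $\sum_k\delta d_k^2\le C\epsilon^2$. The claim follows from \eqref{eq:stat} and the Lipschitz continuity of $r$.
\end{proof}

The $N$ agents execute a plan as follows. Block $k$ comprises the steps with $k\delta\le n/N^2<(k+1)\delta$. At its start, agent $i$ draws $h^i_k$ from the kernel, using its own record. At step $n$, a common label $\ell_n$ with $s(\ell_n)=s_n$ is drawn from $\omega_k$. Agent $i$ then acts by the rule $h^i_k(\ell_n)$, with private randomness. It accumulates
\begin{equation}\label{eq:statistic}
\begin{aligned}
Z^i_k&=\frac1N\sum_{n\text{ in block }k}X^i_n,\\
X^i_n&=\sum_a\big(\one\{a^i_n=a\}-h^i_k(\ell_n)(a)\big)\,\psi(\tilde e_{k\ell_n},s_{n+1},a).
\end{aligned}
\end{equation}
At the end of the block, with $S=\tilde\Sigma_k(h^i_k)^{1/2}$ and a private standard Gaussian vector $\eta$, it records
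\[
Y^i_k=S^+Z^i_k+\sqrt\delta\,(I-S^+S)\eta.
\]
The statistic \eqref{eq:statistic} correlates the agent's centered action indicator with the next common observation. This is the form of the REINFORCE estimator \cite{williams}.

\begin{theorem}\label{thm:lower}
Under this policy, $J^N_T$ converges to the value of the plan. Consequently, $\liminf_NV^N_{\rm d}(\lfloor\tau N^2\rfloor)\ge V(\tau)$.
\end{theorem}
\begin{proof}
We show by induction on $k$ that the types and records of agents $1$ and $2$, up to and including $h_k$, converge in law to two independent copies of those of the plan. For $k=0$ this is immediate.

Assume the claim for $k$. By exchangeability and a second moment calculation,
\[
\frac1N\sum_i\delta_{\theta^i}\otimes h^i_k(\ell)\to\tilde G_{k\ell}
\]
in probability. Condition on the types, the past and all $h^i_k$. Below, $o(1)$ denotes terms that tend to zero in probability, uniformly over the steps of the block.

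Given the past and $\ell_n$, the pairs $a^i_n$ are independent. Hence $|G_n-\tilde G_{k\ell_n}|$ has conditional mean $o(1)$. By the martingale argument of Lemma~\ref{lem:occ}, any limit of the label frequencies in the block has the form $\varrho(s(\ell))\omega_k(\ell)$, where $\varrho$ is stationary for \eqref{eq:kernel}. So the frequencies converge to $\tilde\nu_k$, and the average reward of the block converges to that of the plan.

Write $\E_n$ for expectation given the types, the past and $\ell_n$. Let $e^-$ be the mode formed by $s_n$ and the agents other than $i$. It is conditionally independent of $a^i_n$, and
\[
P^0(y\mid e_n)=P^0(y\mid e^-)\Big(1+\frac{\psi_{\theta^i}(e^-,y,a^i_n)}N\Big)+O(N^{-2}).
\]
For each fixed value $y$ of $s_{n+1}$, the vector $X^i_n$ has mean exactly zero over $a^i_n$. The leading term therefore contributes nothing to $\E_nX^i_n$. With $\Sigma^i_n=\Sigma(\tilde e_{k\ell_n},h^i_k(\ell_n))$, we obtain
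\begin{align*}
\E_nX^i_n&=N^{-1}\big(\Sigma^i_n\one_{\theta^i}+o(1)\big),\\
\E_nX^i_n(X^i_n)^\top&=\Sigma^i_n+o(1),\\
\E_nX^1_n(X^2_n)^\top&=o(1).
\end{align*}
The $X^i_n$ are bounded. By the martingale central limit theorem \cite[Thm.~7.1.4]{ek}, $Z^1_k$ and $Z^2_k$ converge conditionally to independent vectors with laws
\[
\mathcal N\big(\delta\tilde\Sigma_k(h^i_k)\one_{\theta^i},\ \delta\tilde\Sigma_k(h^i_k)\big),\qquad i=1,2.
\]
Hence $Y^1_k$ and $Y^2_k$ converge to independent signals with the law \eqref{eq:plansignal}. Continuity of the kernels completes the induction.

Finally, fix the common random numbers that generate the labels at values for which the objective is at least its mean. The policy is then decentralized and the same for all agents. Lemma~\ref{lem:plan} gives the second claim.
\end{proof}

We arrive at the main result.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass}, if $T_N/N^2\to\tau\in(0,\infty)$, then
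\[
\lim_{N\to\infty}V^N_{\rm c}(T_N)=\lim_{N\to\infty}V^N_{\rm d}(T_N)=V(\tau).
\]
\end{corollary}
\begin{proof}
Since $r$ is bounded, changing the horizon by $o(N^2)$ changes both values by $o(1)$. Now combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section{CREDIT ASSIGNMENT THRESHOLD}\label{sec:threshold}
We now place $V(\tau)$ between two ordinary mean field models. For compact $\mathcal G\subset\Delta$, let $v(\mathcal G)$ be the optimal long-run average reward of the Markov decision process with states $\mathcal X^0$, actions $\mathcal G$, kernel $P^0$ and reward $r$. Put
\begin{align*}
\mathcal G_0&=\{p_0\otimes h:h\in\mathcal H\},\\
\mathcal G_\infty&=\{G:G(\theta,\cdot)=p_0(\theta)h^\theta\text{ with all }h^\theta\in\mathcal H\}.
\end{align*}
Then $v_0=v(\mathcal G_0)$ and $v_\infty=v(\mathcal G_\infty)$ are the average reward values of the mean field model of \cite{cui} with hidden and with observed types.

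We call the types \emph{identifiable} if there are rules $h_s\in\mathcal H$, $s\in\mathcal X^0$, such that for all $\theta\ne\theta'$,
\[
\sum_s(\one_\theta-\one_{\theta'})^\top\Sigma\big((s,p_0\otimes h_s),h_s\big)(\one_\theta-\one_{\theta'})>0.
\]

\begin{theorem}\label{thm:threshold}
Let $V^N$ denote either $V^N_{\rm c}$ or $V^N_{\rm d}$.
\begin{enumerate}
\item[(i)] For all $N$ and $T$,
\[
|V^N(T)-v_0|\le C\Big(\frac{\sqrt T}N+\frac1{\sqrt N}+\frac1T\Big).
\]
Also, $0\le V(\tau)-v_0\le C\sqrt\tau$.
\item[(ii)] If the types are identifiable, then $V^N(T_N)\to v_\infty$ whenever $T_N/N^2\to\infty$. Also, $0\le v_\infty-V(\tau)\le C\tau^{-1}\log\tau$ for $\tau\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $P^0\ge\kappa$, the Bellman operator is a span contraction \cite{puterman}. So there is a function $b$ with
\[
v(\mathcal G)+b(s)=\max_{G\in\mathcal G}\Big\{r(s,G)+\sum_yP^0(y\mid s,G)b(y)\Big\}.
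\]
Let $G^*(s)$ be a maximizer. The expression in braces is Lipschitz in $G$. Summing along a trajectory gives, for any policy,
\begin{align}
J^N_T&\le v(\mathcal G)+\frac CT\Big(1+\sum_{n<T}\E\dist(G_n,\mathcal G)\Big),\label{eq:up}\\
J^N_T&\ge v(\mathcal G)-\frac CT\Big(1+\sum_{n<T}\E|G_n-G^*(s_n)|\Big).\label{eq:down}
\end{align}

(i) If all agents use the optimal stationary rule for $\mathcal G_0$, then \eqref{eq:down} gives $J^N_T\ge v_0-C(N^{-1/2}+T^{-1})$.

For the upper bound, let $O$ be the observed history of a centralized policy. Changing one type changes each transition probability by $O(1/N)$. By the chain rule, the two resulting laws of $O$ have relative entropy at most $CT/N^2$. Since the types are independent, their mutual information with $O$ satisfies
\[
I(\theta^1,\dots,\theta^N;O)\le\sum_iI\big(\theta^i;O\mid(\theta^j)_{j\ne i}\big)\le CT/N.
\]
Apply the argument for \eqref{eq:DV}, taking as $\PP'$ the law that makes the types independent of $O$. This gives
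\[
\E\Big|\frac1N\sum_i\one\{a^i_n=a\}\big(\one\{\theta^i=\theta\}-p_0(\theta)\big)\Big|^2\le\frac{CT}{N^2}+\frac CN.
\]
The $\mathcal X$-marginal of $G_n$ is within $C/\sqrt N$ of $\mu_0$ in mean. Hence $\E\dist(G_n,\mathcal G_0)\le C(\sqrt T/N+N^{-1/2})$, and \eqref{eq:up} applies. The bounds on $V(\tau)$ follow from Corollary~\ref{cor:main}.

(ii) The $(\theta,x)$-marginal of $G_n$ is within $C/\sqrt N$ of $p_0\otimes\mu_0$ in mean. So \eqref{eq:up} gives $V^N(T)\le v_\infty+C(N^{-1/2}+T^{-1})$.

For the lower bound, execute one block of length $\tau_0$ with the rules $h_s$. By identifiability, the vectors $\tilde\Sigma_0^{1/2}\one_\theta$ are distinct. Let each agent estimate its type by the nearest mean in \eqref{eq:plansignal}. By the proof of Theorem~\ref{thm:lower}, its limiting error probability is at most $Ce^{-\tau_0/C}$. Afterwards, each agent uses the optimal stationary rule for $\mathcal G_\infty$ with its estimated type. By \eqref{eq:down}, the loss is at most
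\[
C\big(\tau_0N^2/T+e^{-\tau_0/C}\big)+o(1).
\]
For the first claim, let $N\to\infty$ and then $\tau_0\to\infty$. For the second, take $\tau_0=C\log\tau$. The bound is trivial if this exceeds $\tau$.
\end{proof}

We return to the model of \cite{cui}, which has no types. A \emph{learner} is a decentralized rule for one agent. It is \emph{label-blind} if, for every fixed input sequence of environment and agent states, the law of its action sequence is unchanged when one permutation of $\mathcal U$ is applied to all terms. This holds for tabular and neural algorithms whose initialization and updates treat the action indices symmetrically. Let $V^N_{\rm IL}(T)$ be the supremum of $J^N_T$ over all teams of label-blind learners with independent private randomness.

The associated \emph{permutation model} has the permutations of $\mathcal U$ as types, with uniform prior. Its kernel and reward are the original ones, evaluated at the image of $G$ under $(\theta,x,u)\mapsto(x,\theta(u))$. Here $v_0$ is the average reward of uniformly random play, and $v_\infty$ is the optimal mean field value of the original model.

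\begin{corollary}\label{cor:IL}
Let $V$ be the value of the permutation model. If $T_N/N^2\to\tau\in(0,\infty)$, then $V^N_{\rm IL}(T_N)\to V(\tau)$. Theorem~\ref{thm:threshold} also holds for $V^N_{\rm IL}$. In particular, if $T_N\to\infty$ and $T_N=o(N^2)$, no label-blind learners do asymptotically better than uniformly random play.
\end{corollary}
\begin{proof}
Permuting the outputs of a label-blind learner does not change its law. A team of such learners thus has the same objective in both models, so $V^N_{\rm IL}\le V^N_{\rm c}$.

Conversely, take a decentralized policy for the permutation model. Let each agent privately draw a uniform permutation, run the policy without using that permutation, and apply the permutation to its outputs. This learner is label-blind, and the objective is unchanged. Hence $V^N_{\rm IL}\ge V^N_{\rm d}$.
\end{proof}

Agents that share a decision rule agree on the meaning of their actions, and they reach $v_\infty$ up to $O(N^{-1/2}+T^{-1})$ by \eqref{eq:down}. Corollary~\ref{cor:IL} shows that for large $N$ no tuning of separately initialized learners can close this gap in $o(N^2)$ steps. It does not apply to parameter sharing or to individual reward signals.

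\section{EXAMPLE}
Let $\Theta=\mathcal U=\mathcal X^0=\{-1,1\}$, let $p_0$ be uniform and let $\mathcal X$ be a single point. For $\beta\in(0,1)$, put
\[
r(e)=g\coloneqq\sum_{\theta,u}\theta u\,G(\theta,u),\qquad P^0(y\mid e)=\frac{1+\beta yg}2.
\]
This is the permutation model of a team with one good and one bad action. It is also a Bayesian linear bandit on $\{-1,1\}^N$ with binary feedback. We have $v_0=0$ and $v_\infty=1$.

If the rule $h$ has mean action $\alpha$, then \eqref{eq:Sigma} gives
\[
\Sigma(e,h)(\theta,\theta')=\theta\theta'\iota,\qquad\iota=\frac{\beta^2(1-\alpha^2)}{1-\beta^2g^2}.
\]
Let $\iota_t$ be the $\nu_t$-average of $\iota$. The signal \eqref{eq:signal} reduces to the scalar process $dy_t=\theta\sqrt{\iota_t}\,dt+dW_t$, and \eqref{eq:consistent} gives $g=\E[\theta\alpha_t(e)]$. An agent that does not randomize learns nothing. If it were told the other types, it would learn equally fast under every rule, and the factor $1-\alpha^2$ would be absent. This factor causes the logarithm below.

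\begin{proposition}
We have $0<V(\tau)<1$ for all $\tau>0$, and $V(\tau)$ is of order $\sqrt\tau$ as $\tau\to0$. As $\tau\to\infty$,
\[
1-V(\tau)\sim\frac{1-\beta^2}{4\beta^2}\,\frac{\log\tau}\tau.
\]
\end{proposition}
\begin{proof}
Playing $\alpha=0$ until time $\tau/2$ and then the sign of $y_{\tau/2}$ gives $V(\tau)\ge\Phi(\beta\sqrt{\tau/2})-\frac12$, where $\Phi$ is the standard normal distribution function. With Theorem~\ref{thm:threshold}(i), this proves positivity and the order for small $\tau$.

For the lower bound on the loss we use a change of measure, as in \cite{lai}. Fix an admissible flow, and put $\PP_\theta=L(\theta)\QQ$ and $R_\theta=\E_\theta\int(1-\theta\alpha)\,d\nu$. Then $R\coloneqq\tau(1-J(\nu))$ is the mean of $R_1$ and $R_{-1}$. Since $1-\alpha^2\le2(1-\theta\alpha)$,
\[
\KL(\PP_\theta\|\PP_{-\theta})=2\,\E_\theta\int_0^\tau\iota_t\,dt\le\frac{4\beta^2}{1-\beta^2}R_\theta.
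\]
The reward $g$ is at most the total variation distance between $\PP_1$ and $\PP_{-1}$. This distance is at most $1-\frac12e^{-\KL}$, for either order of the measures \cite[Lemma~2.6]{tsybakov}. Choosing $\theta$ with $R_\theta\le R$, we get
\[
R\ge\frac\tau2\exp\Big(-\frac{4\beta^2R}{1-\beta^2}\Big).
\]
This proves $V(\tau)<1$ and $R\ge(1-o(1))\frac{1-\beta^2}{4\beta^2}\log\tau$.

For the matching policy, fix $\epsilon\in(0,\frac12)$. Let $\lambda_t=2\int_0^t\sqrt{\iota}\,dy$ be the log-likelihood ratio. Play $\alpha=(1-\epsilon)\operatorname{sign}\lambda_t$, with $\operatorname{sign}0=1$, until $|\lambda_t|$ reaches $\log\tau$. Afterwards play $\operatorname{sign}\lambda_t$.

All agents that have not stopped share one deterministic rate. Let $I_t$ be its integral. In this clock, $\theta\lambda$ is the process $2I+2W_I$ stopped at $\pm\log\tau$. So $g=\E[\theta\alpha]$ is a function $F(I)$ of the clock, and the clock is determined by
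\[
\dot I=\frac{\beta^2\epsilon(2-\epsilon)}{1-\beta^2F(I)^2}\ge\beta^2\epsilon,
\]
which can be solved by separation of variables. Let $G_t$ be the resulting law of type and action. Since $P^0$ does not depend on $s$, the flow $\nu_t=P^0(\cdot\mid G_t)\otimes\delta_{G_t}$ is admissible.

The sign is wrong with probability at most $e^{-I_t/2}+1/\tau$. Sign errors thus contribute $O_\epsilon(1)$ to $R$. For large $\tau$, they also leave $g\ge1-2\epsilon$ after a time that depends only on $\epsilon$ and $\beta$. By Wald's identity, the expected clock value at stopping is at most $\frac12\log\tau$. Randomizing costs at most $\epsilon$ per unit time, so
\[
R\le\frac{1-\beta^2(1-2\epsilon)^2}{2\beta^2(2-\epsilon)}\log\tau+O_\epsilon(1).
\]
Let $\tau\to\infty$ and then $\epsilon\to0$.
\end{proof}

The example shows that the threshold $N^2$ and both rates for $V(\tau)$ in Theorem~\ref{thm:threshold} cannot be improved.

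\section{CONCLUSION}
We have identified the limit of mean field control with environment states and hidden agent types at horizons of order $N^2$. On this scale, the common environment acts as a private Gaussian channel for every agent, with information rate \eqref{eq:Sigma}. Central coordination of exploration gains nothing in the limit, and the same limit problem gives the best possible performance of independent learners. Our upper bound uses compactness and gives no rate of convergence, and our policies use knowledge of the model apart from the types. Finding the rate, removing this knowledge, and allowing types that change slowly or kernels that vanish are natural next problems.

\end{document}
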